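# The Price of Precision in DBSCAN: Faster Approximation and Nearly Optimal Covers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan and Tao showed that $\rho$-approximate DBSCAN on $n$ points of fixed dimensionality $d$ can be solved in linear expected time when $\rho$ is a constant. Their bound hides a factor $(1/\rho)^{d-1}$. Later work lowered the exponent to roughly $d/4$.

In this paper, we lower it to $d/12+\delta$ for any constant $\delta>0$. More generally, for every integer $k\ge2$ we solve the problem in $O(n^{2k/(k+2)}(1/\rho)^{d/((k+1)(k+2))+\delta})$ expected time. Consequently, *exact* DBSCAN on a grid with at most $n^k$ positions takes $O(n^{2k/(k+1)+\delta})$ expected time in every fixed dimensionality. Our algorithm covers the nearly closest red-blue pairs by complete bipartite graphs. We prove unconditionally that such covers cannot be much smaller. In particular, their exponent $d/12$ cannot be reduced below $d/12.5-O(1)$.

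**Keywords:** DBSCAN, Bichromatic Closest Pair, Convex Cones

## 1. INTRODUCTION

DBSCAN [14] clusters a set $P$ of $n$ points in $\mathbb R^d$ using a radius $\epsilon$ and a constant integer $MinPts$. A point with at least $MinPts$ points within distance $\epsilon$ is dense, and dense points within distance $\epsilon$ of each other share a cluster. The expensive step is to decide whether two groups of dense points come that close.

Gan and Tao [15] proved that, for $d\ge5$, exact DBSCAN is at least as hard as Hopcroft's problem, which is believed to need $\Omega(n^{4/3})$ time. They therefore proposed *$\rho$-approximate DBSCAN*, in which distances between $\epsilon$ and $\epsilon(1+\rho)$ may be treated either way.

### 1.1 The Dependence on $\rho$

The main algorithmic theorem of [15] (Theorem 4 there) solves the approximate problem in $O(n/\rho^{d-1})$ expected time. Chen, Smid, and Xu [10] had obtained the same dependence on $\rho$. De Berg, Gunawan, and Roeloffzen [6] reduced the exponent to about $d/3$, using the approximate bichromatic closest pair (BCP) algorithm of Arya and Chan [4]. The best published exponent we know of is $d/4+\delta$. It follows in the same way from the BCP algorithm of Arya, da Fonseca, and Mount [5]; see also Chan [8].

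For the exact problem, the BCP algorithms of [2, 9] give $O(n^{2\lceil d/2\rceil/(\lceil d/2\rceil+1)})$ expected time when $d\ge3$. Cheng, Mo, and Ding [11] recently achieved near-linear time for $d=3$, so the case of interest is $d\ge4$.

Two questions remain:

1. When $n\le(1/\rho)^{d/4}$, the bound $n/\rho^{d/4}$ is no better than comparing all pairs. Does approximation help in this range?
2. How far can the exponent of $1/\rho$ be lowered?

### 1.2 Our Contributions

First, we give an algorithm for each integer $k\ge1$ (Theorem 3). Up to a factor $(1/\rho)^\delta$, the running times are:

| $k=1$ | $k=2$ | $k=3$ | any $k\ge2$ |
|---|---|---|---|
| $n+n^{2/3}/\rho^{d/6}$ | $n/\rho^{d/12}$ | $n^{6/5}/\rho^{d/20}$ | $n^{\frac{2k}{k+2}}/\rho^{\frac{d}{(k+1)(k+2)}}$ |

At $n=(1/\rho)^{d/4}$, the previous bound is $n^2$ and ours is about $n^{4/3}$. The same bounds hold for approximate BCP. They also speed up exact DBSCAN on grids with at most $n^k$ positions, whenever $k<\lceil d/2\rceil$.

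Second, we show that the covers built by our algorithm are nearly optimal (Theorem 4). In the bound on their size, $d$ cannot be replaced by less than $\frac{24}{25}d-O(1)$ when $k=2$, or by less than $\frac{12}{13}d-O(k^2)$ when $k\ge3$. This limits every algorithm that outputs such a cover. It is not a lower bound for arbitrary algorithms.

### 1.3 Paper Organization

Section 2 reviews the results we use. Section 3 proves a covering theorem for vectors with nonnegative inner products. Section 4 turns it into DBSCAN algorithms. Section 5 proves the lower bound, and Section 6 concludes.

## 2. RELATED WORK

Section 2.1 defines the problem. Section 2.2 recalls its reduction to a red-blue test. Section 2.3 collects geometric tools.

### 2.1 Definitions

A point of $P$ is a *core point* if at least $MinPts$ points of $P$ lie within distance $\epsilon$ of it. A point $q$ is *$r$-reachable* from $p$ if there is a sequence $p=p_1,\dots,p_t=q$ in $P$, with $t\ge2$, whose steps have length at most $r$ and in which $p_1,\dots,p_{t-1}$ are core points.

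**DEFINITION 1 ([15]).** *A **$\rho$-approximate cluster** is a non-empty $C\subseteq P$ such that (i) $C$ contains every point that is $\epsilon$-reachable from one of its core points, and (ii) any two points of $C$ are $\epsilon(1+\rho)$-reachable from a common point of $C$.*

**PROBLEM 1.** *In **$\rho$-approximate DBSCAN**, the goal is a set of such clusters in which each core point occurs exactly once.*

Exact DBSCAN is the case $\rho=0$. We take $0<\rho\le1$ and treat $d$, $k$, $\delta$, and $MinPts$ as constants. The model is the real RAM, with hashing of grid cells as in [15]. Throughout,
$$\alpha=\frac{2k}{k+2},\qquad \beta=\frac{2}{(k+1)(k+2)},\qquad D=d+2.$$

### 2.2 The Grid Algorithm of [15]

A *gap test* on point sets $P_1,P_2$ must answer *yes* if some pair of $P_1\times P_2$ is within distance $\epsilon$, and *no* if no pair is within distance $\epsilon(1+\rho)$. Gan and Tao impose a grid whose cells have diameter $\epsilon$. They run a gap test on the core points of every two cells at distance at most $\epsilon$, and read the clusters off the resulting graph.

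**LEMMA 1 ([15], Section 4.4).** *Problem 1 can be solved in $O(n)$ expected time plus the time of a collection of gap tests. Each point takes part in $O(1)$ tests, and in each test $P_1\cup P_2$ has diameter at most $3\epsilon$.*

### 2.3 Some Geometric Results

We use two classical facts [7] about a convex body $Q\subset\mathbb R^D$.

- **(F1)** If $g$ is the centroid of $Q$ and $y\in Q$, then $g+(g-y)/D\in Q$.
- **(F2)** If $Q$ lies in a ball of radius $R$, the points of $Q$ within distance $h$ of its boundary have volume $O(hR^{D-1})$.

An *$\eta$-kernel* of a point set is a subset whose width in every direction is at least $1-\eta$ times that of the set. Kernels are needed only for $k=1$.

**LEMMA 2 ([5], Theorem 1.1).** *An $\eta$-kernel of size $O(\eta^{-d/2})$ of $m$ points in $\mathbb R^{d+1}$ can be found in $O(m\log(1/\eta)+\eta^{-d/2-\delta})$ time.*

Several of our ingredients have precedents. The cells of Section 3.1 are the conic form of Macbeath regions. Nets of such regions appear in [1, 17], and their pairing with dual regions of reciprocal volume appears in [3]. Recursion inside rescaled Macbeath regions is used in [5]. Section 5 builds on Erickson's idea [13] of squaring an incidence equation. The main new steps are the count of nested cells (Lemma 6) and its use through entropy (Lemma 7).

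## 3. COVERING TIGHT PAIRS

Let $0<\gamma\le1/10$. Let $X$ and $Y$ be finite sets of vectors in $\mathbb R^D$ of the respective forms
$$x=(1,a,u),\quad y=(b,1,v),\qquad |a|,|b|\le\tfrac12,\quad u,v\in[-2^{d+1},2^{d+1}]^d. \tag{1}$$
Assume that $\langle x,y\rangle\ge0$ on all of $X\times Y$. Call a pair *tight* if $\langle x,y\rangle\le5\gamma$. In this section, no hidden constant depends on $\gamma$, $X$, $Y$, or the cone under discussion. We will prove:

> **THEOREM 1.** *Let $\mu,\nu$ be probability distributions on $X,Y$ that give every element mass at least $\gamma^D$. Let $s,t\in[0,1]$ with $s+t=\alpha$. The tight pairs can be covered by products $X_i\times Y_i\subseteq X\times Y$ such that $\langle x,y\rangle\le C_1\gamma$ on every product, and*
> $$\sum_i\mu(X_i)^s\,\nu(Y_i)^t=O\big(\gamma^{-\beta d/2}\ln^3(1/\gamma)\big).$$
> *Both $C_1\ge2$ and the hidden constant depend only on $d$ and $k$.*

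Section 3.1 proves an inequality for convex cones, which Section 3.2 uses to count chains of cells. Section 3.3 selects a good cell from a random chain. Section 3.4 assembles the cover.

### 3.1 An Inequality for Cones

Let $K\subset\mathbb R^D$ be a closed convex cone, with dual cone $K^*=\{y:\langle z,y\rangle\ge0\text{ for all }z\in K\}$. Assume that both have non-empty interior. Below, $\Lambda\ge1$ is any constant. The first lemma extends Hardy's inequality, which is the case $D=1$.

**LEMMA 3.** *Let $f,g\ge0$ be bounded measurable functions with compact supports in $K$ and $K^*$, respectively. Then*
$$\iint_{\langle z,y\rangle\le\Lambda}f(z)g(y)\,dz\,dy=O(\|f\|_2\|g\|_2).$$

PROOF. Take a smooth, compactly supported, nonnegative function on $\mathbb R$ that is at least 1 on $[0,\Lambda]$. Add a smooth function supported in $(-2,-1)$ so that the sum $\varphi$ has vanishing moments of orders $0,\dots,D-1$. This is possible because monomials are linearly independent on an interval. Write $\varphi(r)=\int\psi(\xi)e^{i\xi r}d\xi$. Then $\psi$ decays rapidly, and $\psi(\xi)=O(|\xi|^D)$ near 0.

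Since $\langle z,y\rangle\ge0$ on $K\times K^*$, the integral in the lemma is at most
$$\iint\varphi(\langle z,y\rangle)f(z)g(y)\,dz\,dy=\int\psi(\xi)\iint e^{i\xi\langle z,y\rangle}f(z)g(y)\,dz\,dy\,d\xi.$$
By Plancherel's theorem, the inner double integral has modulus at most $(2\pi/|\xi|)^{D/2}\|f\|_2\|g\|_2$. Finally, $\int|\psi(\xi)|\,|\xi|^{-D/2}d\xi$ is finite. □

**Cells.** Write $z\preceq w$ if $w-z\in K$, and let $[z,w]=\{z':z\preceq z'\preceq w\}$. For $w$ in the interior of $K$, put $\omega(w)=\mathrm{vol}\,[0,w]$. The set $[-w,w]$ is a translate of $[0,2w]$, and is the unit ball of a norm.

Two interior points $z,w$ are *$\Lambda$-close* if $z\preceq\Lambda w$ and $w\preceq\Lambda z$. Let $\mathcal N$ be a maximal set of interior points no two of which are 2-close. For each interior point $z$, fix a point $\pi(z)\in\mathcal N$ that is 2-close to it. The *cell* of $w\in\mathcal N$ is $S(w)=[w,2w]$, and has volume $\omega(w)$.

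**LEMMA 4.** *The following hold.*

1. *The cells are pairwise disjoint.*
2. *Every interior point is $\Lambda$-close to $O(1)$ points of $\mathcal N$.*
3. *There are convex bodies $S^*(w)\subseteq\{y\in K^*:\langle w,y\rangle\le2\}$, for $w\in\mathcal N$, of volume $\Omega(1/\omega(w))$, such that every point lies in $O(1)$ of them.*

PROOF. If $S(w)$ meets $S(w')$, then $w$ and $w'$ are 2-close. This proves Statement 1. If $w$ is $\Lambda$-close to $z$, then $S(w)\subseteq[0,2\Lambda z]$ and $\omega(w)\ge\Lambda^{-D}\omega(z)$. So there are at most $(2\Lambda^2)^D$ such $w$, which proves Statement 2.

For Statement 3, let $Q=\{y\in K^*:\langle w,y\rangle\le1\}$. Let $g$ be its centroid, and set $S^*(w)=g+Q$. Choose $y_1,\dots,y_D\in Q$ maximizing $J=|\det(y_1,\dots,y_D)|$. Then $\mathrm{vol}\,Q\ge J/D!$. By Cramer's rule, every point of $Q$ is a combination of the $y_i$ with coefficients in $[-1,1]$. Hence any $z$ with $|\langle z,y_i\rangle|\le1/D$ for all $i$ has $|\langle z,y\rangle|\le1$ on $Q$, and so lies in $[-w,w]$. This gives $\omega(w)\ge D^{-D}/J$, and the volume bound follows.

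Now let $y\in S^*(w)\cap S^*(w')$. We have $y-g\in K^*$. By (F1), $(D+1)g-y'\in K^*$ for every $y'\in Q$. Therefore $\langle w',y'\rangle\le(D+1)\langle w',y\rangle\le2(D+1)$ on $Q$, which means $w'\preceq2(D+1)w$. By symmetry, $w$ and $w'$ are $2(D+1)$-close, and Statement 2 applies. □

**LEMMA 5.** *For $w,w'\in\mathcal N$, let $T(w,w')=\sqrt{\omega(w)/\omega(w')}$ if $w\preceq\Lambda w'$, and $T(w,w')=0$ otherwise. The matrix $T$ has norm $O(1)$ on $\ell^2(\mathcal N)$.*

PROOF. Given finitely supported nonnegative vectors $\xi,\zeta$, set
$$f=\sum_w\frac{\xi_w\mathbf 1_{S(w)}}{\sqrt{\omega(w)}},\qquad g=\sum_w\frac{\zeta_w\mathbf 1_{S^*(w)}}{\sqrt{\mathrm{vol}\,S^*(w)}}.$$
By Lemma 4, $\|f\|_2=\|\xi\|_2$ and $\|g\|_2=O(\|\zeta\|_2)$. If $w\preceq\Lambda w'$, then $\langle z,y\rangle\le4\Lambda$ on $S(w)\times S^*(w')$. The pair $(w,w')$ thus contributes $\Omega(\xi_wT(w,w')\zeta_{w'})$ to the integral of Lemma 3 with threshold $4\Lambda$. The claim follows from that lemma. □

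### 3.2 Counting Chains

Let $o=(1,1,0,\dots,0)$. By (1), all vectors of $X\cup Y$ have length between 1 and a constant, and inner product at least $1/2$ with $o$. Let $B_o$ be a ball around $o$ of sufficiently small constant radius, and let $K$ be the cone generated by $X\cup B_o$. Then $K^*\supseteq Y\cup B_o$. Since both cones contain $B_o$,
$$\|z\|=O(\langle z,o\rangle)\quad\text{for all }z\in K\cup K^*. \tag{2}$$

Give each $x\in X$ the label $lo(x)=\pi(x+\gamma o)$. Give each $y\in Y$ the label $hi(y)=\pi(g_y)$, where $g_y$ is the centroid of $\{z\in K:\langle z,y+\gamma o\rangle\le\gamma\}$. Then
$$x\preceq2\,lo(x),\qquad \langle hi(y),y\rangle\le2\gamma. \tag{3}$$
If $(x,y)$ is tight, then $\langle x+\gamma o,y+\gamma o\rangle=O(\gamma)$. By (F1), $x+\gamma o\preceq O(1)\,g_y$. Hence there is a constant $\Lambda_0\ge1$ such that
$$lo(x)\preceq\Lambda_0\,hi(y)\quad\text{for every tight pair.} \tag{4}$$

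**LEMMA 6.** *For any constant $m\ge1$, there are $O(\gamma^{-d/2})$ sequences $w_1,\dots,w_{m+1}$ in $\mathcal N$ with $w_1\in lo(X)$, $w_{m+1}\in hi(Y)$, and $w_j\preceq\Lambda w_{j+1}$ for all $j$.*

PROOF. Let $\xi_w=\omega(w)^{-1/2}$ on $lo(X)$ and $\zeta_w=\omega(w)^{1/2}$ on $hi(Y)$, with zeros elsewhere. The volume ratios telescope, so the number of sequences is exactly $\xi^{\mathsf T}T^m\zeta$. By Lemma 5, this is $O(\|\xi\|_2\|\zeta\|_2)$.

Let $y'\in S^*(lo(x))$. Then $\langle x+\gamma o,y'\rangle\le4$. By (2), $\|y'\|=O(1/\gamma)$. Also, $y'$ is within distance 4 of the hyperplane $x^\perp$, which misses the interior of $K^*$. By (F2), all such points $y'$ together have volume $O(\gamma^{1-D})$. Lemma 4 gives $\|\xi\|_2^2=O(\gamma^{1-D})$.

Similarly, let $z\in S(hi(y))$. Then $\langle z,y+\gamma o\rangle\le4\gamma$. So $\|z\|=O(1)$, and $z$ is within distance $4\gamma$ of the boundary of $K$. As the cells are disjoint, (F2) gives $\|\zeta\|_2^2=O(\gamma)$.

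Thus $\|\xi\|_2\|\zeta\|_2=O(\gamma^{(2-D)/2})=O(\gamma^{-d/2})$. □

### 3.3 Choosing a Cell

A point $w\in\mathcal N$ suggests a product: the vectors $x$ whose labels lie below $w$, times the vectors $y$ whose labels lie above it. The next lemma finds a good random choice of $w$. We write $H$ and $I$ for entropy and mutual information, with natural logarithms, and put
$$L=\tfrac d2\ln(1/\gamma),\qquad\sigma=1-s,\qquad\tau=1-t.$$

**LEMMA 7.** *Suppose that $s\le t$. Let $(U,V)$ be a random pair in $lo(X)\times hi(Y)$ with $U\preceq\Lambda_0V$. For some constant $\Lambda$, there is a finitely valued random $W\in\mathcal N$ such that $U\preceq\Lambda W$, $W\preceq\Lambda V$, and*
$$cost(W):=I(W;U,V)-s\,I(W;U)-t\,I(W;V)\le\beta L+O(1).$$

PROOF. Let $U_1=U,U_2,U_3,\dots$ be independent and identically distributed given $V$. For $j\le m^*=(k+1)(k+2)+1$, define
$$W_j=\pi(U_1+\dots+U_j),\qquad g_j=I(W_j;V)/j,\qquad q_j=I(W_j;U\mid V).$$
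Note that $W_1=U$, and put $c=g_1=I(U;V)$. Our candidates for $W$ are $V,W_1,\dots,W_{m^*}$. They all satisfy the order conditions, because $U\preceq2W_j$ and $W_j\preceq2j\Lambda_0V$. Let $\Gamma$ be the least cost of a candidate. All indices below are at most $m^*$.

*Step 1: The candidates share one entropy budget.* As $W_j\preceq4W_{j+1}$, Lemma 6 gives $H(V,W_1,\dots,W_m)\le L+O(1)$. By conditional independence and symmetry,
$$H(W_j\mid V,W_{<j})\ge I(W_j;U_j\mid V,U_{<j})=I(W_j,U_{<j};U_j\mid V)\ge q_j.$$
The chain rule now yields
$$H(V)+q_1+\dots+q_m\le L+O(1). \tag{5}$$

*Step 2: $H(W_j)\le j\,I(W_j;U)+O(1)$.* For each $w\in\mathcal N$, partition $[0,2w]$ into $O(1)$ numbered pieces of diameter at most $1/(4j)$ in the norm with unit ball $[-w,w]$. Let $Z$ consist of $W_j$ and the numbers of the pieces of $[0,2W_j]$ that contain $U_1,\dots,U_j$. Given $Z$, draw $U'_1,\dots,U'_j$ independently, each $U'_i$ from the conditional distribution of $U_i$.

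Each $U_i'$ lies in the same piece as $U_i$. So $\sum U'_i-\sum U_i\in[-W_j/4,W_j/4]$, and $\sum U_i'$ is 4-close to $W_j$. By Lemma 4, the $U'_i$ determine $W_j$ up to $O(1)$ possibilities. Therefore
$$H(W_j)\le I(Z;U'_1,\dots,U'_j)+O(1)\le\sum_iI(Z;U'_i)+O(1),$$
where the second inequality uses independence given $Z$. Each term equals $I(Z;U_i)$, which is at most $I(W_j;U)+O(1)$.

*Step 3: The costs.* Independence given $V$ implies $H(W_j\mid V)=I(W_j;U_1,\dots,U_j\mid V)\ge jq_j$. So $H(W_j)\ge j(g_j+q_j)$, and Step 2 gives $I(W_j;U)\ge g_j+q_j-O(1)$. Since $I(W_j;U,V)=jg_j+q_j$, we obtain
$$cost(W_j)\le(j\tau-s)g_j+\sigma q_j+O(1),\qquad cost(V)=\tau H(V)-sc. \tag{6}$$

*Step 4: The $g_j$ decrease on average.* Write $I_j=jg_j$, and let $W'=\pi(U_{i+1}+\dots+U_{i+j})$. The variables $W_i$ and $W'$ are independent given $V$, and their sum is 4-close to $W_{i+j}$. By Lemma 4, $I_{i+j}\le I_i+I_j+O(1)$. In particular, $g_j\le c+O(1)$.

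We now use a folklore argument for subadditive sequences. A uniformly random permutation of $h$ elements has $1/j$ cycles of length $j$ in expectation, for each $j\le h$. Applying subadditivity to its cycle lengths gives $hg_h\le g_1+\dots+g_h+O(1)$. Summing over $h\le m$ and rearranging,
$$\sum_{j\le m}jg_j\le\frac{m+1}2\sum_{j\le m}g_j+O(1).$$
Hence, whenever $(m+1)\tau\ge2s$,
$$\sum_{j\le m}(j\tau-s)g_j\le\Big(\frac{(m+1)\tau}2-s\Big)mc+O(1). \tag{7}$$

*Step 5: Averaging.* If $\tau\le\beta$, then $W=V$ works, by (5) and (6). Otherwise, add $\sigma\cdot cost(V)$ to $\tau\sum_{j\le m}cost(W_j)$. By (5)–(7), every integer $m\in[1,m^*]$ with $(m+1)\tau\ge2s$ satisfies
$$(\sigma+m\tau)\,\Gamma\le\sigma\tau L+c\Big(\frac{\tau^2m(m+1)}2-s(\sigma+m\tau)\Big)+O(1). \tag{8}$$
An elementary calculation, given in the appendix, eliminates $c$ from these inequalities and yields $\Gamma\le\beta L+O(1)$. □

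### 3.4 Proof of Theorem 1

Swapping the first two coordinates exchanges the roles of $X$ and $Y$, so we may assume $s\le t$. Call $\mu(X')^s\nu(Y')^t$ the *price* of a product $X'\times Y'$.

Let $E$ be any non-empty set of tight pairs, and draw $(x,y)$ uniformly from $E$. By (4), Lemma 7 applies to $U=lo(x)$ and $V=hi(y)$. Draw $W$ from its conditional distribution given $(U,V)$, so that $I(W;x,y)=I(W;U,V)$. Define
$$i=\Big\lfloor\max\Big\{0,\ln\frac{\Pr[x\mid W]}{\mu(x)}\Big\}\Big\rfloor,\qquad j=\Big\lfloor\max\Big\{0,\ln\frac{\Pr[y\mid W]}{\nu(y)}\Big\}\Big\rfloor.$$
Both are at most $D\ln(1/\gamma)$. As relative entropy is nonnegative, $\mathbf E[i]\ge I(W;x)-1\ge I(W;U)-1$. Likewise, $\mathbf E[j]\ge I(W;V)-1$.

Let $Z=(W,i,j)$, and let $X_Z,Y_Z$ be the supports of $x,y$ given $Z$. Every $x'\in X_Z$ and $y'\in Y_Z$ satisfy $lo(x')\preceq\Lambda W\preceq\Lambda^2hi(y')$. So $\langle x',y'\rangle\le4\Lambda^2\gamma$ by (3), and we set $C_1=4\Lambda^2$. The definitions of $i$ and $j$ give $\mu(X_Z)\le e^{-i}$ and $\nu(Y_Z)\le e^{-j}$.

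Let $E_Z=E\cap(X_Z\times Y_Z)$. Given $Z$, the pair $(x,y)$ lies in $E_Z$. Hence
$$\mathbf E\ln\frac{|E|}{|E_Z|}\le I(Z;x,y)\le I(W;U,V)+2\ln\ln(1/\gamma)+O(1).$$
Combining these estimates,
$$\mathbf E\ln\Big(\mu(X_Z)^s\nu(Y_Z)^t\frac{|E|}{|E_Z|}\Big)\le cost(W)+2\ln\ln(1/\gamma)+O(1).$$
By Lemma 7, some product $X_Z\times Y_Z$ has price $O(\gamma^{-\beta d/2}\ln^2(1/\gamma))\cdot|E_Z|/|E|$.

Start with $E$ equal to the set of all tight pairs. Choose such a product, remove $E_Z$ from $E$, and repeat. As in greedy set cover, the ratios $|E_Z|/|E|$ sum to at most $1+\ln(|X||Y|)=O(\ln(1/\gamma))$. This proves Theorem 1. □

## 4. $\rho$-APPROXIMATE DBSCAN

Section 4.1 applies Theorem 1 recursively to red and blue points. Section 4.2 derives our main result, and Section 4.3 gives two consequences.

### 4.1 Computing a Cover

Scale distances so that $\epsilon=1$.

**DEFINITION 2.** *A **$\rho$-cover** of $(P_1,P_2)$ is a family of products $A_i\times B_i\subseteq P_1\times P_2$ whose union contains every pair at distance at most $1+\rho$, and no pair at distance more than $1+2\rho$. Its **size** is $\sum_i(|A_i|+|B_i|)$.*

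**THEOREM 2.** *Let $k\ge2$. Suppose that $|P_1|+|P_2|=n$ and that $P_1\cup P_2$ has diameter at most 3. In $O(n^\alpha(1/\rho)^{\beta d/2+\delta})$ time, a deterministic algorithm either finds a pair of $P_1\times P_2$ at distance less than 1, or outputs a $\rho$-cover.*

**Algorithm.** Put $f(p,q)=\|p-q\|^2-1$. Let $\gamma$ be a small constant, to be fixed later. A *node* of the recursion consists of non-empty sets $A\subseteq P_1$, $B\subseteq P_2$ and a *scale* $\lambda$ such that $|f|\le\lambda$ on $A\times B$. The root is $(P_1,P_2,8)$. A node is processed in four steps.

*Step 1: Rescale.* Pick $p_0\in A$ and $q_0\in B$. Then
$$f(p,q)=f(p,q_0)+\big(f(p_0,q)-f(p_0,q_0)\big)-2\langle p-p_0,q-q_0\rangle.$$
The three terms have absolute values at most $\lambda$, $2\lambda$, and $4\lambda$.

For $i=1,2,\dots$, let $p_i$ be the point of $A$ farthest from the affine hull of $p_0,\dots,p_{i-1}$, until that hull contains $A$. Write $p-p_0=\sum_iu_i(p)(p_i-p_0)$. In the $i$-th Gram–Schmidt direction, no vector $p-p_0$ has a longer component than $p_i-p_0$. Hence $|u_i|\le1+\sum_{j>i}|u_j|$, and so $|u_i|\le2^d$.

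Set $v_i(q)=-\langle p_i-p_0,q-q_0\rangle/(4\lambda)$, and pad $u$ and $v$ with zeros to length $d$. We obtain
$$f(p,q)/(8\lambda)=a(p)+b(q)+\langle u(p),v(q)\rangle,\qquad |a|,|b|\le\tfrac14,\quad|v_i|\le\tfrac12.$$

*Step 2: Round.* Round $a,u,b,v$ to a grid of spacing $\Theta(\gamma)$, so that the right-hand side changes by at most $\gamma$. Then add $\gamma$ to $a$. This gives vectors $x(p),y(q)$ of the form (1), called the *types* of $p$ and $q$, such that
$$f(p,q)\le8\lambda\langle x(p),y(q)\rangle\le f(p,q)+16\gamma\lambda. \tag{9}$$
The sets $X,Y$ of types have size $O(\gamma^{-d-1})$. If some pair in $X\times Y$ has a negative inner product, report two points of those types and stop.

*Step 3: Leaves.* If $\lambda<\rho/(8\gamma)$, the node is a leaf. For each $(x,y)\in X\times Y$ with $8\lambda\langle x,y\rangle\le(1+2\rho)^2-1$, output the product of the points of type $x$ and the points of type $y$.

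*Step 4: Recurse.* Otherwise, enumerate all covers of the tight pairs of $X\times Y$ by distinct non-empty products on which $\langle x,y\rangle\le C_1\gamma$. A product $X_i\times Y_i$ defines a child $(A_i,B_i,8C_1\gamma\lambda)$, where $A_i$ and $B_i$ hold the points with types in $X_i$ and $Y_i$. Recurse on a cover that minimizes $\sum_i\Psi(|A_i|,|B_i|)$ within a factor 2. Here the *potential* $\Psi$ is
$$\Psi(m,m')=(mm')^{\alpha_0}\big(m^{1/\kappa}+m'^{1/\kappa}\big)^{\kappa\alpha_1},$$
with $\alpha_0=\max\{\alpha-1,0\}$, $\alpha_1=\alpha-2\alpha_0$, and $\kappa=\lceil D^2\ln^2(1/\gamma)\rceil$.

**Correctness.** Each of the following claims comes from (9).

- A pair reported in Step 2 has $f<0$.
- In a child, $-16\gamma\lambda\le f\le8C_1\gamma\lambda$. As $C_1\ge2$, the child's scale is valid.
- A pair at distance at most $1+\rho$ has $f\le3\rho$. At an internal node its types are therefore tight, and it passes to a child.
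- At a leaf, the error $16\gamma\lambda$ is less than $2\rho\le(1+2\rho)^2-(1+\rho)^2$. So the leaf outputs all its pairs at distance at most $1+\rho$, and none at distance more than $1+2\rho$.

**Time Analysis.** For fixed $\gamma$, a node takes $O(|A|+|B|)$ time. Indeed, Step 4 examines a constant number of covers, and $\Psi$ can be approximated by bisection within this time.

The function $\Psi$ is increasing and homogeneous of degree $\alpha$. For $m,m'\ge1$, it satisfies
$$\Psi(m,m')\ge\max\{m,m'\}^{\min\{\alpha,1\}}. \tag{10}$$

Consider an internal node with $|A|=m$ and $|B|=m'$. Let $\mu$ be the average of the uniform distribution on $X$ and the distribution of the type of a random point of $A$. Define $\nu$ likewise. For small $\gamma$, all masses are at least $\gamma^D$. Set
$$\theta=\frac{m^{1/\kappa}}{m^{1/\kappa}+m'^{1/\kappa}},\qquad s=\alpha_0+\alpha_1\theta,\qquad t=\alpha_0+\alpha_1(1-\theta).$$
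Then $s,t\in[0,1]$ and $s+t=\alpha$. Take the cover of Theorem 1, and write $\mu_i=\mu(X_i)$ and $\nu_i=\nu(Y_i)$. Since $|A_i|\le2\mu_im$ and $|B_i|\le2\nu_im'$,
$$\frac{\Psi(|A_i|,|B_i|)}{\Psi(m,m')}\le4(\mu_i\nu_i)^{\alpha_0}\big(\theta\mu_i^{1/\kappa}+(1-\theta)\nu_i^{1/\kappa}\big)^{\kappa\alpha_1}\le4e^{1/8}\mu_i^s\nu_i^t.$$
The last step is Hoeffding's lemma, applied to a variable that equals $\ln\mu_i$ with probability $\theta$ and $\ln\nu_i$ otherwise. Both values lie in $[-\sqrt\kappa,0]$.

Hence the chosen children have total potential at most $C_2\gamma^{-\beta d/2}\ln^3(1/\gamma)$ times that of their parent. Neither $C_1$ nor $C_2$ depends on $\gamma$. Fix $\gamma$ so small that $8C_1\gamma\le1/2$ and this factor is at most $(8C_1\gamma)^{-\beta d/2-\delta}$. By induction,
$$\text{the nodes of scale }\lambda\text{ have total potential }O(n^\alpha\lambda^{-\beta d/2-\delta}). \tag{11}$$

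So far, the argument holds for every $k\ge1$. For $k\ge2$ we have $\alpha\ge1$, so by (10) a node takes $O(\Psi)$ time. The scales decrease geometrically and are all $\Omega(\rho)$. Summing (11) over them proves Theorem 2. □

### 4.2 Solving $\rho$-Approximate DBSCAN

We can now prove our main result.

> **THEOREM 3.** *For any fixed $d$, integer $k\ge2$, and $\delta>0$, $\rho$-approximate DBSCAN can be solved in*
> $$O\Big(n^{\frac{2k}{k+2}}\,(1/\rho)^{\frac d{(k+1)(k+2)}+\delta}\Big)$$
> *expected time, for all $\epsilon>0$ and $\rho\in(0,1]$. In particular, $O(n/\rho^{d/12+\delta})$ expected time suffices. For $k=1$, the bound holds with an additional term $O(n\log(2/\rho))$.*

PROOF. *Case 1: $k\ge2$.* Perform each gap test of Lemma 1 by running Theorem 2 with $\rho/2$ in place of $\rho$. Answer *yes* if it reports a pair or outputs a non-empty product. The test sizes sum to $O(n)$ and $\alpha\ge1$, so their $\alpha$-th powers sum to $O(n^\alpha)$.

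*Case 2: $k=1$.* We first treat a single gap test on $n$ points. Let $h=O(\log(2/\rho))$ be the number of levels of the recursion. At a node of scale $\lambda$, put $\eta=\rho/(4h\lambda)<1$. Before Step 1, if $|A|>\eta^{-d/2}$, replace $A$ by the points of an $\eta$-kernel of $\{(p,\|p\|^2):p\in A\}$. Do the same for $B$.

For fixed $q$, the function $f(p,q)$ is affine in the lifted point and varies by at most $2\lambda$. The same holds with the roles exchanged. So the two replacements raise $\min f$ by at most $4\lambda\eta=\rho/h$. If initially $\min f\le0$, a pair with $f\le\rho$ therefore reaches a leaf, unless the algorithm stops earlier. The gap test thus remains correct when run with $\rho/2$.

The replacements do not increase $\Psi$, so (11) still holds, with $\beta d/2=d/6$. A node other than the root has $m=O(\eta^{-d/2})$ points. By Lemma 2 and (10), it takes $O(m\eta^{-\delta})=O(\Psi\eta^{-d/6-\delta})$ time. The root takes an additional $O(n\log(2/\rho))$ time. Each level thus costs $O(n^{2/3}(h/\rho)^{d/6+\delta})$. Adjusting $\delta$ absorbs the powers of $h$, and gives the stated bound for one test.

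Since $\alpha<1$ here, the bound does not simply add up over many tests. With $G$ tests, concavity gives a total of
$$O\big(n\log(2/\rho)+G^{1/3}n^{2/3}(1/\rho)^{d/6+\delta}\big).$$
**The claim for $k=1$, here and in Section 1.2, is therefore made only for $G=O(1)$**, which holds when $P$ has diameter $O(\epsilon)$. For other inputs it carries the factor $G^{1/3}$. The bounds for $k\ge2$ have no such restriction. □

### 4.3 Two Consequences

**COROLLARY 1.** *Let $k\ge2$, and let $P\subseteq\{1,\dots,N\}^d$ with $N^d\le n^k$. Exact DBSCAN on $P$ can be solved in $O(n^{2k/(k+1)+\delta})$ expected time.*

PROOF. Squared distances are integers at most $dN^2$. So we may replace $\epsilon^2$ by $\min\{\lfloor\epsilon^2\rfloor,dN^2\}+1/2$. With $\rho=1/(12dN^2)$, no distance lies in $(\epsilon,\epsilon(1+\rho)]$, and the approximate clusters are the exact ones. Now $(1/\rho)^{d/2}=O(n^k)$ and $\alpha+\beta k=2k/(k+1)$. Apply Theorem 3 with a smaller $\delta$. □

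**COROLLARY 2.** *For $k\ge2$, a $(1+\rho)$-approximate bichromatic closest pair can be found within the time bound of Theorem 3.*

PROOF. A 2-approximation can be found in $O(n)$ expected time [16]. Refine it by $O(\log(2/\rho))$ rounds of binary search on $\epsilon$. In each round, impose the grid of Section 2.2 and run gap tests, with parameter $\rho/3$, between the red and blue points of equal or neighboring cells. Every *yes* comes with a witness pair. The number of rounds is absorbed by $\delta$. □

## 5. A LOWER BOUND FOR COVERS

Fix $k\ge2$. Let $\mathbb F$ be the octonions if $k=2$, and the quaternions otherwise. Let $a\in\{8,4\}$ be its real dimension. Define
$$r=\frac{ak(k+1)}2+k-1,\qquad\ell=\Big\lfloor\frac{d-2}r\Big\rfloor,\qquad d_0=\frac{\ell ak(k+1)}2.$$

> **THEOREM 4.** *Let $d\ge r+2$, and let $\rho$ be sufficiently small. There are sets $P_1,P_2$ in the unit ball of $\mathbb R^d$, with $n=\lfloor(1/\rho)^{d_0/(2k)}\rfloor$ points each, such that no pair of $P_1\times P_2$ is at distance less than 1, and every $\rho$-cover has size*
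> $$\Omega\big(n^{2k/(k+1)}/\log n\big)=\Omega\big(n^\alpha(1/\rho)^{\beta d_0/2}/\log n\big).$$

For $k=2$, we have $r=25$, and the bound is $\Omega(n(1/\rho)^{2\lfloor(d-2)/25\rfloor}/\log n)$. For $k\ge3$, we have $(r-k+1)/r\ge12/13$, and so $d_0\ge\frac{12}{13}d-O(k^2)$.

**Construction.** A red point has parameters $x_{ij}\in\mathbb F$, and a blue point has parameters $y_{ij}\in\mathbb F$, for $0\le i<k$ and $1\le j\le\ell$. Define $\Phi(x,y)\in\mathbb F^\ell$ by
$$\Phi_j=x_{0j}+y_{0j}+\sum_{i\ge1}x_{ij}y_{ij}.$$
Both algebras satisfy $|xy|=|x||y|$ and $\langle xy,z\rangle=\langle y,\bar xz\rangle=\langle x,z\bar y\rangle$ [12]. Dropping the index $j$, we get
$$\begin{aligned}|\Phi_j|^2={}&|x_0|^2+|y_0|^2+2\langle x_0,y_0\rangle+\sum_{i\ge1}\big(2\langle\bar x_ix_0,y_i\rangle+2\langle x_i,y_0\bar y_i\rangle+|x_i|^2|y_i|^2\big)\\&+2\sum_{1\le i<i'}\langle\bar x_{i'}x_i,\,y_{i'}\bar y_i\rangle.\end{aligned}$$
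The last sum uses associativity, and is empty for $k=2$. Apart from its first two terms, the right-hand side is a sum of $r$ products of a real function of $x$ and a real function of $y$.

Split $x$ into $x^0=(x_{0j})\in\mathbb R^{m_0}$ and the remaining parameters $x'\in\mathbb R^{m_1}$, where $m_0=a\ell$ and $m_1=a\ell(k-1)$. Split $y$ likewise. We have shown that
$$|\Phi|^2=|x^0|^2+|y^0|^2+2\langle u(x),v(y)\rangle$$
for polynomial maps $u,v$ into $\mathbb R^{\ell r}\subseteq\mathbb R^{d-2}$. Restrict all real parameters to $[-1,1]$. For a sufficiently large constant $R$, set
$$p(x)=\frac{\big(u,\ \sqrt{R+|x^0|^2-|u|^2},\ 0\big)}{\sqrt{2R}},\qquad q(y)=\frac{\big(-v,\ 0,\ \sqrt{R+|y^0|^2-|v|^2}\big)}{\sqrt{2R}}.$$
These points lie in the unit ball, and $\|p(x)-q(y)\|^2=1+|\Phi(x,y)|^2/(2R)$. Draw $n$ red and $n$ blue points with independent uniform parameters. Note that $n^2=\Theta(\rho^{-m_0-m_1/2})$.

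**Many Pairs Must Be Covered.** With constant probability, $\Phi-x^0\in[-1/2,1/2]^{m_0}$. Since $x^0$ is independent of $\Phi-x^0$, we have $|\Phi|\le\sqrt\rho$ with probability $\Omega(\rho^{m_0/2})=\Omega(n^{-2/(k+1)})$. So the expected number of pairs within distance $1+\rho$ is $\Omega(n^{2k/(k+1)})$.

**No Product Is Large.** Let $h=\lceil\ln n\rceil$. Fix $h$ red and $h$ blue indices, and consider the event that all $h^2$ pairs are within distance $1+2\rho$. On this event, $|\Phi|=O(\sqrt\rho)$ for all of them.

Choose $m_1+1$ red *anchors* whose vectors $x'$ span a simplex of largest volume. Let $M_1$ be the matrix whose columns are its edges from the first anchor. Define blue anchors and $M_2$ likewise.

The bilinear form $\sum_j\sum_{i\ge1}\mathrm{Re}(x_{ij}y_{ij})$ has a diagonal matrix $J$ with entries $\pm1$. Each entry of $M_1^{\mathsf T}JM_2$ is an alternating sum of four values of $\sum_j\mathrm{Re}\,\Phi_j$, and so is $O(\sqrt\rho)$. Hence
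$$|\det M_1\det M_2|=O(\rho^{m_1/2}).$$

Now take a union bound over the at most $h^{2m_1+2}$ choices of anchors, and condition on their parameters. For every other red point, maximality confines $x'$ to a parallelepiped of volume $2^{m_1}|\det M_1|$. Given $x'$, the first blue anchor confines $x^0$ to a ball of radius $O(\sqrt\rho)$. The same holds for the blue points. So one further red point and one further blue point qualify with probability
$$O(\rho^{m_0}|\det M_1\det M_2|)\le C/n^2$$
for a constant $C$. The expected number of $h\times h$ products with all distances at most $1+2\rho$ is therefore at most
$$\Big(\frac{n^h}{h!}\Big)^2h^{2m_1+2}\Big(\frac C{n^2}\Big)^{h-m_1-1}=\frac{n^{O(1)}}{(h!)^2}=o(n^{-2}).$$

**Proof of Theorem 4.** There are only $n^2$ pairs. So the outcomes that have such a product contribute $o(1)$ to the expected number of pairs within distance $1+\rho$. Some outcome thus has $\Omega(n^{2k/(k+1)})$ of these pairs and no such product. In any $\rho$-cover of this outcome, each product $A\times B$ has a side with fewer than $h$ points. It therefore covers at most $h(|A|+|B|)$ pairs, and the theorem follows. □

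## 6. CONCLUSIONS

We have reduced the cost of precision in approximate DBSCAN from about $(1/\rho)^{d/4}$ to about $(1/\rho)^{d/12}$ per point, and have extended this bound to a trade-off between $n$ and $\rho$. For covers, the best possible exponent lies between $d/12.5-O(1)$ and $d/12$. A substantially better exponent would therefore need an algorithm that does not output a cover.

Our results are asymptotic. The exhaustive search in Step 4 makes the hidden constants very large, and we have not implemented the algorithm. Finding a practical version remains open.

## APPENDIX: Completing the Proof of Lemma 7

We deduce $\Gamma\le\beta L+O(1)$ from (8). Recall that $\beta<\tau\le\sigma$, $\sigma+\tau=4/(k+2)$, and $s=1-\sigma$. Also, $0\le c\le L+O(1)$ by (5).

*Case 1: $k=1$.* Here $s=\tau-1/3$, so $m=1$ is allowed in (8). The coefficient of $c$ is $(\tau-2/3)^2=4/9-\sigma\tau$. Hence $\frac43\Gamma\le\frac49L+O(1)$, as required.

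*Case 2: $k=2$ and $\tau<1/4$.* Here $s=\tau>1/6$. Take $m=3$. The coefficient of $c$ is $\tau(4\tau-1)<0$, and
$$\frac{\sigma\tau}{\sigma+3\tau}\le\frac{3/16}{4/3}<\frac16.$$

*Case 3: All other values.* Define
$$\Delta=\sigma-\tau,\qquad \chi=\frac{(k-1)\Delta}{2\tau},\qquad M=k+\chi,\qquad\phi=M-\lfloor M\rfloor,$$
$$z=\sigma+M\tau=\frac{(k+1)(\sigma+\tau)}2=2-\frac{\sigma+\tau}2.$$
Then $M\tau=2s+\Delta/2$ and $M\le2/\beta=m^*-1$. So (8) holds for both $m=\lfloor M\rfloor$ and $m=\lfloor M\rfloor+1$. Averaging the two inequalities with weights $1-\phi$ and $\phi$ gives
$$z\Gamma\le\sigma\tau L+cF/2+O(1),$$
where
$$F=\tau^2M(M+1)+\tau^2\phi(1-\phi)-2sz=\Delta(\sigma-z/2)+\tau^2\phi(1-\phi).$$
The second equality uses $\tau M=z-\sigma$, $\tau(M+1)=z-\Delta$, and $2s=z-\sigma-\Delta/2$. Direct substitution also shows that
$$\Delta(\sigma-z/2)+\tau^2\chi=(3-k)\Delta^2/4.$$

If $k\ge3$, then $\phi\le\chi$ gives $F\le0$. If $k=2$ and $\tau\ge1/4$, then $\chi\le1$, so $\phi(1-\phi)=\chi-\chi^2$. Since $\tau^2\chi^2=\Delta^2/4$, we get $F=0$. In either case,
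$$\Gamma\le\frac{\sigma\tau}zL+O(1)\le\frac{\sigma+\tau}{2(k+1)}L+O(1)=\beta L+O(1).\qquad\square$$
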